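# The Worst-Case Rate for Learning the Q-function of an Identifiable Partially Observable Markov Decision Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how slowly the hidden-state action-value function (Q-function) of a partially observable Markov decision process (POMDP) may have to be learned under a fixed behavior policy. Hidden Markov model (HMM) estimation-based Q-learning comes with a convergence result but no rate. We construct an ergodic POMDP with $I$ states and $K$ actions that is uniquely determined by the law of its data, yet for which every valid error bar of width $\varepsilon$ requires $(1/\varepsilon)^{K^{\Omega(I^2)}}$ steps. We also show that $(1/\varepsilon)^{K^{O(I^2)}}$ steps suffice for every ergodic, identifiable POMDP with at most $I$ observations. The worst-case exponent is therefore $K^{\Theta(I^2)}$ for $2\le K\le I$, compared with $2$ under full state observation.

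## I. Introduction

When the state of a finite Markov decision process is observed, $n$ steps of an exploring policy determine the optimal Q-function to within order $n^{-1/2}$. Many environments hide their state. One response is to infer the hidden dynamics and learn the Q-function of the hidden states.

In [1], Yoon, Lee and Hovakimyan do this with a recursive HMM estimator. Their main result gives convergence to a stationary point of the likelihood and to the fixed point of a belief-weighted Bellman equation. Their simulation compares the largest Q-value with its fully observed counterpart. The natural improvement would be convergence to the true Q-function, with a rate. This requires identifiability, because different models can generate the same data [2]–[4]. We ask what rate is possible once identifiability is granted.

In [2], [3], identifiability is studied through similarity transformations that preserve nonnegativity, and its computational complexity is studied in [5]. Recovery guarantees hold under rank or excitation conditions [6], [7]. In [8], the rate of recursive maximum likelihood is analyzed through a Łojasiewicz inequality. Minimax bounds for two-state HMMs appear in [9]. The closest lower bounds concern merging components in mixtures [10] and HMMs [11], where the exponents are linear in the number of components. In the other direction, general effective Łojasiewicz bounds [12] are exponential in the number of variables, and a POMDP has about $KI^2$ parameters.

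In this paper we show that the worst exponent is $K^{\Theta(I^2)}$. The lower bound holds for all estimators, recursive or not. It rests on a division of roles: order $I^2$ unknowns enter nonlinearly, and the transition matrices of the actions supply linear workspace for raising them to high powers.

Several ingredients are borrowed. Repeated powering is the classical source of large Łojasiewicz exponents [12, Example 1], and polynomial systems were encoded in nonnegative factorizations in [13]. We use Strassen's packing of scalar products into a matrix product [14] and the swap circuit of quantum computing [15]. The upper bound uses a moment argument from [16] and an approximate form of the equivalence certificate in [17], [5].

Section II describes the model. Section III gives the main result and its components, with details in the Appendix. Section IV works out a small example, and Section V concludes.

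## II. A POMDP Observed under a Behavior Policy

### A. POMDP and Q-function

There are $I$ states, $J$ observations and $K$ actions. Fix a discount factor $\gamma\in(0,1)$ and a behavior policy $\mu(a|o)>0$. In state $s_n$, the agent sees $o_n\sim\mathbf O(s_n,\cdot)$, draws $a_n\sim\mu(\cdot|o_n)$ and receives $r_n\sim\mathcal N(r(s_n,a_n),\sigma^2)$. The next state is drawn from $\mathbf T_{a_n}(s_n,\cdot)$. The data are $y_n=(o_n,a_n,r_n)$.

Let $\mathbf P$ be the resulting transition matrix of $s_n$, and let $s_0$ have a stationary law $\pi$. The models $\theta=(\mathbf T,\mathbf O,r,\sigma,\pi)$ with $|r|\le1$ and $0\le\sigma\le1$ form a compact set $\Theta$. Define
$$Q^*(s,a)=r(s,a)+\gamma\sum_{s'}\mathbf T_a(s,s')V^*(s'),\qquad V^*(s)=\max_aQ^*(s,a).$$
The function $Q^*$ is Lipschitz in $\theta$. Our lower bounds concern
$$q(\theta)=\max_{s,a}Q^*(s,a),$$
the quantity tracked in [1, Fig. 3]. It does not depend on how the states are numbered.

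### B. Equivalent models

Two models are *equivalent* if $(y_n)$ has the same law in both. We call the mean reward $r(s,a)$ the *label* of $s$ under $a$.

Equivalent models have the same $\sigma$, by Step 1 of Appendix C with $\delta=0$. We can therefore deconvolve the noise and divide out the factors $\mu(a_n|o_n)$. Hence equivalent models give the same joint law to observations and labels under every fixed action sequence.

## III. The Worst-Case Rate for the Q-function

The upper bound is attained by Algorithm 1. Let $m(\theta)$ be the vector of expectations of all monomials
$$\prod_{j=0}^{2I-1}\mathbb 1\{(o_j,a_j)=(o^j,a^j)\}\,r_j^{k_j},\qquad 0\le k_j\le2I .$$

> **Algorithm 1: Q-estimation with an error bar**
>
> 1. Maintain the averages $\hat m_n$ of these monomials over sliding windows of $y_0,\dots,y_{n-1}$.
> 2. Form $\mathcal C_n=\{\theta'\in\Theta:\|m(\theta')-\hat m_n\|_\infty\le n^{-1/3}\}$. If this set is empty, use $\Theta$.
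> 3. Output the Q-function $Q_n$ of a model in $\mathcal C_n$, and the smallest interval containing $q(\mathcal C_n)$.

The first two assumptions below are those of [1].

**Assumption 1.** The matrix $\mathbf P$ is irreducible and aperiodic. Since $\mu>0$, every state-action pair then has positive probability.

**Assumption 2.** The matrix $\mathbf O$ has no zero entry.

**Assumption 3 (identifiability).** Every equivalent model in $\Theta$ is obtained by permuting the states.

A model satisfying all three is called *admissible*.

**Definition 1.** For admissible $\theta$, the exponent $\kappa(\theta)$ is the infimum of the $k>0$ with the following property. There are a neighborhood $\mathcal U$ of $\theta$ and intervals $\mathcal J_n$, computed from $y_0,\dots,y_{n-1}$, such that for all large $n$,
$$P_{\theta'}\big(q(\theta')\in\mathcal J_n\big)\ge0.9\ \text{ for all admissible }\theta'\in\mathcal U,\qquad P_\theta\big(|\mathcal J_n|\le n^{-1/k}\big)\ge0.9 .$$

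An error bar of width $\varepsilon$ thus costs about $\varepsilon^{-\kappa(\theta)}$ steps. The coverage condition excludes procedures that simply guess $q(\theta)$.

**Proposition 1 (Main result).** There are absolute constants $c>0$ and $I_0$ such that the following holds for $I\ge I_0$, $2\le K\le I$, $1\le J\le I$, and all $\gamma$ and $\mu$.

(i) Some admissible model has $\kappa(\theta)\ge K^{cI^2}$.

(ii) Every admissible model has $\kappa(\theta)\le k:=K^{45I^2}$. Moreover, with probability tending to one, $\|Q_n-Q^*\|_\infty\le n^{-1/k}$ after a permutation of the states.

### A. Reduction to two models

**Lemma 1.** Let $\theta$ be admissible with $\sigma=1$. Suppose that models $\theta_x$ tend to $\theta$ as $x\downarrow0$, with $q(\theta_x)\ge q(\theta)+c'x$ for some $c'>0$. Suppose also that the total variation distance between their $n$-step data laws tends to zero whenever $nx^p\to0$. Then $\kappa(\theta)\ge p$.

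*Proof.* We first show that admissible models are dense near $\theta$. A small perturbation makes the labels distinct under each action and the columns of $\mathbf T_1$ distinct. An equivalent model must use each label exactly once per action. Number its states by their labels under action 1. The action sequence $(1,1)$ then determines $\mathbf T_1$, and $(1,a)$ matches the labels under $a$ to the columns of $\mathbf T_1$. The labels now reveal the state, so all parameters agree.

Suppose Definition 1 holds for some $k<p$. Take $k<k'<p$ and $x_n=n^{-1/k'}$. By density, replace $\theta_{x_n}$ by an admissible $\theta_n'$, changing the parameters by $o(x_n)$ and the $n$-step law by $o(1)$. With $P_\theta$-probability at least $0.7-o(1)$, the interval $\mathcal J_n$ contains both $q(\theta)$ and $q(\theta_n')$ and has length $o(x_n)$. This is impossible. ∎

### B. Masked matrix equations of high order

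A *masked equation* is a system
$$A(z)\,Y_a\,B=A(0)\,Y_a^0\,B,\qquad a=1,\dots,K-1. \tag{1}$$
Here $A(z)$ is a constant matrix with unknowns $z_1,\dots,z_N$ added to $N$ distinct entries, and $B$ is constant. The unknown matrix $Y_a$ and the constant matrix $Y_a^0$ vanish outside a prescribed set $\Omega_a$ of entries. The *size* of (1) is the largest matrix dimension.

We say that (1) has *order* $p\ge2$ if:

- **(E1)** Its only real solution is $z=0$, $Y_a=Y_a^0$.
- **(E2)** It holds up to $O(x^p)$ along a curve with $z_1=x$, $z_t=O(x^2)$ for $t>1$, and $Y_a=Y_a^0+O(x)$.

**Proposition 2.** There is an absolute constant $c_0\ge1$ such that, for every integer $d\ge1$ and every power of two $b$, some masked equation with $d^2$ unknown matrices has size at most $c_0db^2$ and order $(d+1)^N$, where $N\ge d^2b^4/4$.

*Proof.* We encode a triangular perturbation of the chain $z_{t+1}=z_t^{d+1}$, $z_{N+1}=0$. Each $Y_a$ computes one segment of the chain. The construction is in Appendix A. ∎

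### C. Realizing a masked equation by a POMDP

**Proposition 3.** Suppose that (1) has size $h$ and order $p$. For every $I\ge15h+1$, some admissible model with $I$ states and $K$ actions has $\kappa(\theta)\ge2p$.

*Proof.* After rescaling, the entries of $A(0)$, $B$ and $Y_a^0$ lie in $[-\frac12,\frac12]$. Let $\mathbf O$ be uniform, $\sigma=1$ and $\lambda=1/(8h)$. Let $0<\eta\le\lambda$ be small.

*States.* There is a *cell* for each row index $i$ and each column index $j$ of the $Y_a$. A cell $c$ consists of two *active* states $c^\pm$ and two *shadow* states $\bar c^\pm$. Write $\mathbf 1_c$ for its indicator row vector, and put
$$\xi_c=e_{c^+}-e_{c^-}-e_{\bar c^+}+e_{\bar c^-}.$$
The remaining states are *marked*. They are listed in this order: a hub, the at most $6h$ sources described below, one sink for each column of $B$, and padding.

*Transitions.* Under action $K$, each marked state moves to the next one in the list, cyclically. Under an action $a<K$:

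1. The hub moves to a uniformly chosen marked state.
2. Each cell has two *test sources*. One moves uniformly to its active pair, and the other uniformly to its shadow pair. Each column cell $j$ has a third test source, which moves to $j^+$.
3. Each row $u$ of $A$ has a source $u$. It moves to $i^\pm$ with probability $\lambda(1\pm A_{ui}(0))$. If entry $(u,i)$ carries an unknown, it also moves to each of $\bar i^\pm$ with probability $\lambda$.
4. For $(i,j)\in\Omega_a$, the row of $i^\pm$ equals $\eta(\mathbf 1_j\pm Y^0_{a,ij}\xi_j)$ on cell $j$.
5. The state $j^\pm$ moves to sink $v$ with probability $\eta(1\pm B_{jv})$.

Under every action, all unassigned probability goes to the hub.

*Labels.* Under action $K$, the states $c^+,\bar c^+$ share a label, and so do $c^-,\bar c^-$. Under $a<K$, the two shadows of each cell share a label, and all active states share the label $0$. No other labels coincide under the same action.

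Put $\beta=(1-\gamma)/8$. The labels of marked states under $K$ lie in $[-1,-\frac12]$, and all other labels lie in $[0,\beta]$. Let $z_1$ occupy entry $(u_*,i_*)$. The shadows of $i_*$ have label $\beta$ under $a<K$. Under $K$, the states $i_*^+$ and $i_*^-$ have labels $\beta$ and $0$.

Every state communicates with the hub, which has a self-loop. Assumptions 1 and 2 therefore hold. Appendix B verifies Assumption 3 and the hypotheses of Lemma 1 with exponent $2p$. ∎

### D. Stability of identifiable models

**Proposition 4.** Let $\theta$ be admissible, with $J\le I$ and $K\ge2$, and put $\Delta=K^{42I^2}$. There is a constant $C$ such that every $\theta'\in\Theta$ lies within
$$C\,\|m(\theta')-m(\theta)\|_\infty^{1/(2I^3\Delta)}$$
of a permutation of $\theta$.

*Proof.* Approximate equivalence has a certificate with $O(I^2)$ entries, and its equations are linear in $\mathbf T'$. Appendix C proves a Łojasiewicz inequality that exploits this linearity. ∎

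*Proof of Proposition 1.* (i) Let $d=\lfloor\sqrt{K-1}\rfloor$, so that $d+1\ge\sqrt K$. Take the largest power of two $b$ with $16c_0db^2\le I$. It exists for large $I$ because $d\le\sqrt I$, and it satisfies $db^2>I/(64c_0)$. Apply Proposition 2, repeating an equation if $d^2<K-1$. Proposition 3 gives $\kappa(\theta)\ge K^{N/2}\ge K^{cI^2}$.

(ii) Near $\theta$, a fixed power of $\mathbf P$ has entries bounded away from zero. The chains thus mix geometrically with common constants, and each coordinate of $\hat m_n$ has variance $O(1/n)$ uniformly. By Chebyshev's inequality, $\mathcal C_n$ contains the true model with probability tending to one, uniformly near $\theta$.

When $\theta\in\mathcal C_n$, Proposition 4 places every model of $\mathcal C_n$ within $O(n^{-1/(6I^3\Delta)})$ of a permutation of $\theta$. Since $6I^3\Delta<K^{45I^2}$ and $Q^*$ is Lipschitz, the claim follows. ∎

**Remark 1.** The result is a worst-case statement as $n\to\infty$, and the hard models use zero transition probabilities. The constants $I_0$ and $1/c$ are large. We do not claim that Algorithm 1 is computationally efficient.

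## IV. A Numerical Example

Large exponents already occur at small sizes. For each $k\ge2$ we give an admissible model with $K=2$, $I=3k+5$ and $\kappa(\theta)\ge2^k$. **With 35 states, no valid error bar shrinks like $n^{-1/1000}$.** Here $\mathbf P$ and $\mathbf O$ are both strictly positive, as the softmax parametrization in [1] requires.

The states are $+$, $-$ and triples $C_0,\dots,C_k$. Let $\mathbf O$ be uniform and $\sigma=1$. Labels do not depend on the action, and $r(\pm)=\pm1$. Each of $C_1,\dots,C_k$ has one common label, and labels are otherwise distinct.

Define a block matrix $G$ on the triples by $G_{0c}=G_{c0}=U(1,1)$ for $c\ge1$, and
$$U(x,y)=\begin{pmatrix}1&x&y\\0&1&0\\0&0&1\end{pmatrix},\quad G_{cc}=\begin{pmatrix}1&0&1\\1&1&1\\0&1&1\end{pmatrix},\quad G_{c+1,c}=\begin{pmatrix}1&1&0\\0&0&1\\0&0&0\end{pmatrix},\quad G_{1k}=\begin{pmatrix}1&1&0\\0&0&0\\0&0&0\end{pmatrix},$$
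again for $c\ge1$. All other blocks vanish. Let $u,v$ be the first two states of $C_1$.

Choose a stochastic matrix $\hat T_1$ that equals $\eta G$ on the triples, is positive elsewhere, and satisfies $\hat T_1r=0$. For small $\eta$, this is done by splitting the remaining mass between $+$ and $-$. Choose a positive stochastic matrix $\hat T_2$ with $\hat T_2r=-\frac12e_v$. Set $\mathbf T_a=(2\mathbf I+\hat T_a)/3$, which is invertible. Then $V^*=\omega r$ and $q(\theta)=\omega$, where $\omega=(1-2\gamma/3)^{-1}$.

### A. Identifiability

Let $D_\rho$ be the diagonal indicator of label $\rho$. We use the uniqueness theorem for minimal linear representations [18, Ch. 2]. For products $M_w$ of given matrices $M_\ell$, suppose that the vectors $M_w\mathbf 1$ span $\mathbb R^I$, and so do the vectors $\pi M_w$. Then any $I$-dimensional representation of the numbers $\pi M_w\mathbf 1$ has the form $(\pi S,S^{-1}M_\ell S,S^{-1}\mathbf 1)$.

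Here $M_{(o,a,\rho)}=D_\rho\mathbf T_a/J$. Both spans are invariant under $\mathbf T_1$, hence under its inverse, and hence under every $D_\rho$. They contain the unit vectors of the five states with unshared labels. Since $U(1,1)$ is invertible, they are all of $\mathbb R^I$.

An equivalent model therefore has $\mathbf T_a'=S^{-1}\mathbf T_aS$ with $S\mathbf 1=\mathbf 1$. Cancelling $\mathbf T'_a$ shows that $\mathbf O'$ is uniform and that its label indicators are $S^{-1}D_\rho S$. After a permutation, $S$ is the identity except for blocks $S_1,\dots,S_k$.

The invertible matrices $X=U(1,1)S_c$ and $X'=S_c^{-1}U(1,1)$ are nonnegative, and $XX'=U(2,2)$. Permute $C_c$ so that $X$ has positive diagonal. Then $X'$ vanishes wherever $U(2,2)$ does, so it is triangular with positive diagonal. It follows that $X$ vanishes there too. Thus $S_c=U(x_c,y_c)\Lambda_c$ with $\Lambda_c$ positive diagonal.

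Up to positive factors, $S^{-1}\mathbf T_1S$ has the following entries:

| Block | Entry | Value |
|---|---|---|
| $(c,c)$ | $(1,2)$ | $-x_c^2-y_c$ |
| $(c+1,c)$ | $(1,3)$ | $y_c-x_{c+1}$ |
| $(1,k)$ | $(1,3)$ | $y_k$ |

Nonnegativity gives $x_{c+1}\le y_c\le-x_c^2$, with $x_{k+1}=0$. By backward induction, all $x_c$ and $y_c$ vanish. Then $S\mathbf 1=\mathbf 1$ gives $S=\mathbf I$.

### B. A nearly equivalent model

Take $x_1=x$, $y_c=-x^{2^c}$, and $x_{c+1}=y_c$ for $c<k$. Take $\Lambda_c=\operatorname{diag}(1-x_c-y_c,1,1)$. For small $x$, the matrices $S^{-1}\mathbf T_aS$ are stochastic except for one negative entry, of order $x^{2^k}$, in row $u$ of action 1. Set that entry to zero and compensate on the diagonal. This defines $\theta_x$.

The pair $(\pi S,S^{-1}\mathbf T_aS)$ reproduces the label probabilities of $\theta$. It is within $O(x^{2^k})$ of the parameters of $\theta_x$, because $\pi S$ is stationary for the positive matrix $S^{-1}\mathbf PS$. Expanding the matrix products bounds the $n$-step total variation distance by $(1+Cx^{2^k})^{n+1}-1$.

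In $\theta_x$, use action 2 at $u$ and action 1 elsewhere. We have $Sr=r$ and $(S^{-1})_{uv}=-x+O(x^2)$. One Bellman update of $\omega r$ under this policy therefore gains $\gamma\omega x/6+O(x^2)$ at $u$ and changes nothing elsewhere. The state $+$ moves to $u$ with probability bounded away from zero, so $q(\theta_x)\ge\omega+c'x$. Lemma 1 gives $\kappa(\theta)\ge2^k$.

## V. Conclusion

Under the assumptions of [1] together with identifiability, the hidden-state Q-function can always be learned at some polynomial rate. The worst exponent is $K^{\Theta(I^2)}$, and neither a different estimator nor a replay buffer improves it. A useful general error bound for HMM estimation-based Q-learning must therefore rest on a quantitative condition stronger than identifiability.

## Appendix

### A. Construction of the masked equation

*1) A triangular product.* Index the rows and columns of $b^2\times b^2$ matrices by pairs in $\{0,\dots,b-1\}^2$. Let $\Gamma=\{(i,j):i+j<b\}$, ordered so that $i-j$ is nondecreasing. An *array* is a matrix supported on $\Gamma\times\Gamma$. We list its $|\Gamma|^2\ge b^4/4$ entries row by row.

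Let $\mathcal E_1,\mathcal E_2,\mathcal E_3$ move entry $((i,j),(i',j'))$ of an array to, respectively,
$$((i,i'),(i+j,i'+j')),\qquad((i+j,i'+j'),(j,j')),\qquad((i,i'),(j,j')).$$
Let $\mathcal D_k$ move these entries back and discard all others. Define $z*y=\mathcal D_3(\mathcal E_1z\cdot\mathcal E_2y)$, that is,
$$(z*y)_{(i,j),(i',j')}=\sum_{l,l'\in\mathbb Z}z_{(i,j+l),(i',j'+l')}\;y_{(i+l,j),(i'+l',j')}.$$
The term $l=l'=0$ is the entrywise product. Every other term has a factor that comes later in the list. That factor is $y$ if the first nonzero number among $l,l'$ is positive, and $z$ otherwise.

Put $z^{*1}=z$ and $z^{*(j+1)}=z*z^{*j}$. Suppose that all entries of $z$ after the $t$-th vanish. By induction on $j$, the same holds for $z^{*j}$, and its $t$-th entry is $z_t^j$.

*2) The chain.* Concatenate $d^2$ arrays $z^1,\dots,z^{d^2}$ into $z\in\mathbb R^N$, where $N=d^2|\Gamma|^2$. Concatenate their powers $(z^a)^{*(d+1)}$ into $\Psi(z)$. By Step 1 and homogeneity,
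$$\Psi_t(z)=z_t^{d+1}+\sum_{v>t}z_v\,g_{tv}(z), \tag{2}$$
with $g_{tv}$ homogeneous of degree $d$. Consider
$$z_{t+1}=\Psi_t(z)\quad(1\le t\le N),\qquad z_{N+1}=0. \tag{3}$$
Backward induction with (2) shows that $z=0$ is the only solution.

Now set $z_1=x$. The implicit function theorem solves the first $N-1$ equations for small $x$, with $z=O(x)$. Let $\zeta_t=\max_{v\ge t}|z_v|$. Then (2) gives $\zeta_{t+1}\le\zeta_t^{d+1}+O(x)\zeta_{t+1}$, so $\zeta_{t+1}\le2\zeta_t^{d+1}$. Hence $z_t=O(x^2)$ for $t>1$, and the last equation has residual $O(x^{(d+1)^N})$.

*3) A program of bounded length.* We work with matrices made of $(d+2)\times(d+2)$ blocks of side $b^2$, with block indices $0,\dots,d+1$. A *gate* outputs one of the following: a constant, a left product $FX$, a right combination $XG+X'G'$, or an entrywise product $\Sigma\circ X$ with a 0/1 mask. Only the constant outputs and the masks may depend on $a$.

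Each of the following operations needs a number of gates bounded by an absolute constant.

- *Entrywise multiplication by signs.* This is $2\Sigma\circ X-X$.
- *Extracting and moving one entry, block or block row.* Apply a mask, spread the result by multiplying with matrices of ones or of identity blocks, and mask again.
- *Shifting the block columns.* This is a right product.
- *Applying the shift $(\mathcal Sz)_t=z_{t+1}$, with last entry zero, to every block.* We have $\mathcal Sz=zG+G^\top zG'$. Here $G$ moves each column in $\Gamma$ to its predecessor, and $G'$ moves the first column to the last.
- *Applying $\mathcal E_k$ or $\mathcal D_k$ to every block.*

We justify the last item. The map $\mathcal E_k$ first relocates rows and columns, by $(i,j)\mapsto(i,i+j)$, $(i+j,j)$ or $(i,j)$. This takes one left and one right product. It then exchanges the second row index with the first column index. The map $\mathcal D_k$ reverses these steps.

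With the other indices fixed, the exchange transposes a $b\times b$ matrix $X$. Read the indices as bit strings and let $H_{uv}=(-1)^{\langle u,v\rangle}$. Then
$$b^{-1}\big[((XH)\circ H)H\big]_{uv}=X_{u,u\oplus v},\qquad b^{-1}\big[H((HX)\circ H)\big]_{uv}=X_{u\oplus v,v}.$$
Applying the first map, the second, and the first again gives $X^\top$. Kronecker products of $H$ with identities perform this for all values of the other indices at once.

Now let $Z$ contain the blocks $\mathcal E_1z^a$ at distinct positions $(i_a,k_a)$, and zeros elsewhere. Program $a$ has one gate $V=ZW$. It computes $W$ from $V$ by
$$W_{k_a,0}=W_{k_{a+1},d+1}=\mathbf I,\qquad W_{k_a,1}=\mathcal E_2\mathcal D_1V_{i_a,0},\qquad W_{k_a,j}=\mathcal E_2\mathcal D_3V_{i_a,j-1}\quad(2\le j\le d).$$
All other blocks of $W$ vanish, and terms involving $a+1$ are dropped when $a=d^2$.

This loop can be solved one block column at a time. For every $z$ it thus has a unique solution, which is polynomial in $z$ and satisfies
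$$\mathcal D_1V_{i_a,0}=z^a,\qquad\mathcal D_3V_{i_a,d}=(z^a)^{*(d+1)},\qquad\mathcal D_1V_{i_{a+1},d+1}=z^{a+1}.$$
A bounded number of further gates output $(z^a)^{*(d+1)}-\mathcal Sz^a$, with $z_1^{a+1}$ subtracted from its last entry. Together, the $d^2$ outputs are the residuals of (3).

*4) Conversion to the form (1).* Insert identity gates so that no two gates read each other. Store the value of gate $k$ in the diagonal block $U_{kk}$ of a matrix $U$.

A left or mask gate $k$ with input $i$ uses a copy $U_{ik}=U_{ii}$, and relates $U_{kk}$ to $U_{ik}$. A right gate with inputs $i,j$ uses copies $U_{ki}=U_{ii}$ and $U_{kj}=U_{jj}$ in the same way. No block serves as two different copies. Require the unused blocks and the output to vanish.

Each of these boundedly many conditions prescribes some entries of $FU$ or of $UG$, for a block row $F$ or block column $G$ independent of $a$. Stack these into $\mathbf F$ and $\mathbf G$. The matrix $Z$ appears once in $\mathbf F$ and not in $\mathbf G$. Set
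$$A=\begin{pmatrix}\mathbf I&0&\mathbf I\\0&\mathbf I&\mathbf F\end{pmatrix},\qquad Y=\begin{pmatrix}0&R_1&U'\\R_2&0&0\\U&0&0\end{pmatrix},\qquad B=\begin{pmatrix}\mathbf I&0\\0&\mathbf I\\\mathbf I&\mathbf G\end{pmatrix},$$
so that
$$AYB=\begin{pmatrix}U+U'&R_1+U'\mathbf G\\R_2+\mathbf FU&0\end{pmatrix}.$$
The set $\Omega_a$ leaves $U$ and $U'$ free, and makes $R_1,R_2$ vanish exactly at the prescribed positions. Take the right-hand side to equal the prescribed values of $-U\mathbf G$ and $\mathbf FU$ at those positions, and zero elsewhere.

The resulting equation forces $U'=-U$, imposes exactly the conditions of program $a$, and determines the free entries of $R_1,R_2$. Let $Y_a^0$ be its solution at $z=0$. Step 2 gives (E1) and (E2), and the size is $O(db^2)$. ∎

### B. Analysis of the POMDP in Proposition 3

*1) The states are identifiable.* Let $\theta'$ be equivalent to $\theta$. By Section II-B, we may compare labels under fixed action sequences. Call $(r(s,a))_a$ the *signature* of $s$. The $I$ signatures of $\theta$ are distinct.

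After a marked label under action $K$, the next label is certain for every choice of the next action. So every marked signature occurs in $\theta'$. After a test source that moves to a pair, the next label is certain under each $a<K$, and takes two values under $K$. So both signatures of the pair occur in $\theta'$. As $\theta'$ has only $I$ states, a permutation gives $r'=r$.

*2) The rows outside the active row cells.* Two row vectors give equal mass to every label, under every action, exactly when their difference lies in the span of the $\xi_c$. Suppose both vectors are nonnegative, and one vanishes on the active pair or on the shadow pair of $c$. Then the coefficient of $\xi_c$ is zero.

Marked states are recognized by their labels. Their rows therefore agree in the two models, with one possible exception. Under an action $a'<K$, source $u$ may gain $\lambda z_t\xi_i$ whenever $z_t$ occupies entry $(u,i)$. The vector $z$ may depend on $a'$.

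The test sources now show that every cell row leading surely to the hub does so in $\theta'$ as well. They also determine the row of $j^+$ and the average of the rows of $j^\pm$. So all rows of column cells agree.

Suppose that the same history of labels leaves unnormalized state laws $\nu,\nu'$ in the two models, both supported on the hub and the column cells. Then
$$\nu'-\nu=\sum_jy_j\xi_j\qquad\text{with}\qquad yB=0. \tag{4}$$
The next label gives the first identity. The event "active, then sink $v$" differs in probability by $2\eta(yB)_v$, which gives the second.

*3) The remaining parameters.* Fix $a<K$. By (E1),
$$X\text{ supported on }\Omega_a\ \text{ and }\ A(0)XB=0\quad\Longrightarrow\quad X=0. \tag{5}$$
Write the rows of $i^\pm$ as $\mathbf p_i\pm\mathbf d_i$ in $\theta$, and as $\mathbf p_i'\pm\mathbf d_i'$ in $\theta'$.

The test source for this pair shows that $\mathbf p_i'-\mathbf p_i$ lies in the span of the $\xi_c$. By nonnegativity, both rows in $\theta'$ are supported on the hub and the cells $j$ with $(i,j)\in\Omega_a$. Now (4) and (5) give $\mathbf p_i'=\mathbf p_i$.

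Next start from source $u$ with action $a'$, then take action $a$ and observe the active label. The unnormalized state law in $\theta'$ is $2\lambda\sum_i(\mathbf p_i+A_{ui}(z)\mathbf d_i')$. By (4),
$$\sum_i\big(A_{ui}(z)\mathbf d_i'-A_{ui}(0)\mathbf d_i\big)=\sum_jX_{uj}\xi_j,\qquad XB=0. \tag{6}$$
Define $Y_{a,ij}=\mathbf d_i'(j^+)/\eta$. The coordinates $j^+$ of (6) read
$$\eta\big(A(z)Y_a-A(0)Y_a^0\big)=X.$$
Thus (1) holds for every $a$. By (E1), $z=0$ and $Y_a=Y_a^0$, and hence $X=0$. This applies to every $a'$.

Equation (6) now says that $\sum_iA_{ui}(0)(\mathbf d_i'-\mathbf d_i)=0$. Apply (5) to the coordinates $j^-$, $\bar j^+$ and $\bar j^-$ in turn, and use row sums for the hub. This gives $\mathbf T'=\mathbf T$.

Every state can be recognized, either by its own label or by a test source followed by action $K$. Hence $\mathbf O'=\mathbf O$, and then $\pi'=\pi$ by irreducibility. Assumption 3 holds.

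*4) The data change by $O(x^p)$.* Along the curve in (E2), define $\theta_x$ by adding $\lambda z_t\xi_i$ to the corresponding source rows and replacing $Y_a^0$ by $Y_a$. For small $x$, the transition supports do not change.

The pairs $(o_n,a_n)$ are i.i.d. Visits to the hub cut the sequence of observations, actions and labels into i.i.d. excursions. These have bounded length and use at most one source row, because the sinks follow the sources in the list.

After a test source, the law of the labels does not depend on $(z,Y)$, since the signs in transition rule 4 cancel. After source $u$, neither does the law of the next two labels, since the vectors $\xi_c$ are invisible. The only dependence arises after two active labels. The probability of this event followed by sink $v$ is
$$\text{constant}+4\lambda\eta^2\big(A(z)Y_aB\big)_{uv},$$
and the hub receives the remainder.

All excursion probabilities therefore change by $O(x^p)$. The same holds for the stationary segment before the first visit to the hub, whose probabilities are sums of excursion probabilities divided by the mean length. Each of these laws has a fixed finite support, so its Kullback–Leibler divergence is $O(x^{2p})$.

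The data are a function of the initial segment, $n$ excursions and independent noise. Their divergence is thus $O(nx^{2p})$. Pinsker's inequality gives the condition of Lemma 1.

*5) The Q-function changes by order $x$.* In $\theta$ we have $0\le V^*\le\frac18$. An optimal stationary policy $\varphi$ therefore avoids action $K$ at marked states.

The four states of $i_*$ move to the hub with probability $1-O(\eta)$. Their values are $\max_ar(s,a)+\gamma V^*(\text{hub})+O(\eta)$. For small $\eta$,
$$\xi_{i_*}V^*=\beta-0-\beta+\beta+O(\eta)\ge\beta/2 .$$
Evaluating $\varphi$ in $\theta_x$ gives
$$V^*_{\theta_x}-V^*\ \ge\ \gamma(\mathbf I-\gamma\mathbf T^x_\varphi)^{-1}(\mathbf T^x_\varphi-\mathbf T_\varphi)V^* .$$
The vector $(\mathbf T^x_\varphi-\mathbf T_\varphi)V^*$ equals $\lambda x(\xi_{i_*}V^*)e_{u_*}$, up to an error of at most $C\eta x+O(x^2)$ in each entry. The constant $C$ does not depend on $\eta$.

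Under $\varphi$, every state reaches the hub within four steps, and the hub moves to $u_*$ with probability at least $1/I$. Every entry of $V^*_{\theta_x}-V^*$ is therefore at least
$$\gamma x\left(\frac{\gamma^5\lambda\beta}{2I}-\frac{C\eta}{1-\gamma}\right)-O(x^2).$$
Fixing $\eta$ small enough gives $q(\theta_x)\ge q(\theta)+c'x$. ∎

### C. Proof of the stability bound

**Lemma 2.** Let $f(u,w)\ge0$ be a polynomial on a compact box in $\mathbb R^\nu\times\mathbb R^M$, of degree at most $8$ in $u$ and at most $2$ in $w$. Suppose that, on the zeros of $f$ in the box, $u_1$ takes a finite nonempty set $\mathcal T$ of values. Then on the box,
$$\operatorname{dist}(u_1,\mathcal T)^{D}\le Cf(u,w),\qquad D=16^\nu\binom{\nu+M}{\nu}.$$

*Proof.* We use the bihomogeneous Bézout bound [19]. A square polynomial system on $\mathbb C^{\nu'}\times\mathbb C^{M'}$ with bidegrees at most $(d_i,e_i)$ has at most as many isolated solutions as the coefficient of $X^{\nu'}Y^{M'}$ in $\prod_i(d_iX+e_iY)$.

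Write $t=u_1$, and let $\phi(t)$ be the minimum of $f$ over the other variables. Let $f_k=f+\ell_k$, where the $\ell_k\to0$ are generic real linear forms in those variables. The corresponding minima $\phi_k$ are continuous and converge uniformly to $\phi$.

Fix a face $F$ of the box of the other variables, with $\nu'-1$ free coordinates from $u$ and $M'$ from $w$. By genericity, the complex solutions of $\nabla_Ff_k=0$, with $t$ free, form a curve or the empty set. Apart from finitely many points, their image under $(t,f_k)$ is a plane curve $\{P_{F,k}=0\}$, possibly empty.

The degree of $P_{F,k}$ is the number of points in which this curve meets a generic line. It is at most the number of isolated solutions after adding a generic equation $\alpha t+\alpha'f_k=1$. That system has $M'$ equations of bidegree at most $(8,1)$ and $\nu'$ of bidegree at most $(8,2)$. Hence $\deg P_{F,k}\le D$.

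A minimizer is a critical point on some face. So $\prod_FP_{F,k}(t,\phi_k(t))=0$ for all but finitely many $t$, and by continuity for all $t$. Normalize the coefficients and pass to a subsequence. We obtain nonzero polynomials $P_F(t,y)$ of degree at most $D$ with $\prod_FP_F(t,\phi(t))=0$.

Divide each $P_F$ by the largest power of $y$ dividing it, so that $P_F(t,0)\not\equiv0$. For $t\notin\mathcal T$ we have $\phi(t)>0$, so some $P_F(t,\phi(t))$ still vanishes. For that face, $|P_F(t,0)|\le C\phi(t)$. Near any $t_0\in\mathcal T$, we also have $|P_F(t,0)|\ge|t-t_0|^D/C$. Away from $\mathcal T$, the function $\phi$ is bounded below by a positive constant. ∎

*Proof of Proposition 4.* Put $\delta=\|m(\theta')-m(\theta)\|_\infty$, which we may assume small. Constants below do not depend on $\theta'$.

*1) The noise level.* Let $\chi$ be standard normal. Gaussian smoothing is unitriangular on polynomials. So for each polynomial $g$ there is a polynomial $\tilde g$ of the same degree with $E\tilde g(x+\sigma\chi)=g(x)$.

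Let $g_a(x)=\prod_s(x-r(s,a))^2$, and suppose that $\sigma'^2=\sigma^2+v$ with $v\ge0$. The expectation of $\tilde g_a(r_0)\mathbb 1\{a_0=a\}$ is zero under $\theta$. Under $\theta'$ it equals
$$E\big[g_a(r'(s_0,a)+\sqrt v\,\chi)\,\mathbb 1\{a_0=a\}\big]\ \ge\ I!\,v^I\min\mu ,$$
because a monic polynomial of degree $I$ in $\chi$ has second moment at least $I!$. Hence $v\le C\delta^{1/I}$. The case $\sigma'<\sigma$ is symmetric. Replacing $\sigma'$ by $\sigma$ leaves a moment distance of $O(\delta^{1/I})$.

*2) The labels.* Let $d_{sa}$ be the distance from $r'(s,a)$ to the nearest true label under $a$. The same expectation now gives $\pi'(s)d_{sa}^{2I}\le C\delta^{1/I}$. Therefore
$$\pi'(s)\,d_{sa}\le C\delta_1,\qquad\delta_1=\delta^{1/(2I^2)}. \tag{7}$$
Round every label to the nearest true one, and call the result $\theta''$. By (7), its moment distance from $\theta$ is $O(\delta_1)$.

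By Lagrange interpolation and the map $g\mapsto\tilde g$, the probability of any word of at most $2I$ letters $\ell=(o,a,\text{label})$ is a fixed linear combination of the moments. These probabilities thus differ by $O(\delta_1)$ between $\theta$ and $\theta''$.

*3) An approximate certificate.* Define
$$M_{(o,a,\rho)}=\operatorname{diag}_s\big(\mathbf O(s,o)\,\mu(a|o)\,\mathbb 1\{r(s,a)=\rho\}\big)\,\mathbf T_a .$$
Let $\mathbf M_\ell=M_\ell\oplus M_\ell''$ and $\mathbf x=(\pi,-\pi'')$. Then $|\mathbf x\mathbf M_w\mathbf 1|\le C\delta_1$ for words of length at most $2I$.

Set $\tau=\delta_1^{1/(2I)}$, taking any small $\tau>0$ if $\delta=0$. Start with $v_1=\mathbf 1/\|\mathbf 1\|$. While some $\mathbf M_\ell v_i$ is farther than $\tau$ from the span of $v_1,\dots,v_j$, let $v_{j+1}$ be its normalized orthogonal component. This stops with at most $2I$ vectors.

By induction, $v_j$ is a combination of the vectors $\mathbf M_w\mathbf 1$ with $|w|<j$, with coefficients $O(\tau^{1-j})$. Hence $|\mathbf xv_j|\le C\tau$. The orthogonal projection $\Pi$ onto the final span therefore makes
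$$\Pi\mathbf 1-\mathbf 1,\qquad\mathbf x\Pi,\qquad(\mathbf I-\Pi)\mathbf M_\ell\Pi \tag{8}$$
all $O(\tau)$.

Conversely, suppose that (8) vanishes for some matrix $\Pi$. By induction, $\Pi$ fixes every $\mathbf M_w\mathbf 1$. Then $\mathbf x\mathbf M_w\mathbf 1=0$ for all words, and the models are equivalent.

*4) Applying Lemma 2.* Fix one of the finitely many rounded label assignments. Let $f$ be the sum of squares of the entries of (8), and of the residuals in the row-sum and stationarity conditions for $\theta''$. The probabilities range over $[0,1]$, and the entries of $\Pi$ over $[-1,1]$. Step 3 gives a point with
$$f\le C\tau^2=C\delta^{1/(2I^3)}.$$

Assignments for which $f$ has no zero cannot occur for small $\delta$. For the others, Assumption 3 shows that every zero is a permutation of $\theta$. Each model coordinate thus takes finitely many values on the zeros.

Apply Lemma 2 to each model coordinate in turn. Put that coordinate, $\Pi$, $\mathbf O''$ and $\pi''$ in $u$, and the remaining transition entries in $w$. The degree conditions hold, with $\nu\le7I^2$ and $M\le KI^2$. Hence
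$$D\le\big(16e(1+K/7)\big)^{7I^2}\le(28K)^{7I^2}\le\Delta .$$
By compactness, $\theta''$ is near a single permutation of $\theta$. Lemma 2 puts it within $C\delta^{1/(2I^3\Delta)}$ of that permutation.

In particular, $\pi'=\pi''$ is bounded away from zero, so (7) gives $d_{sa}=O(\delta_1)$. Step 1 gives $|\sigma'-\sigma|=O(\delta^{1/(2I)})$. The bound for $\theta''$ therefore holds for $\theta'$ as well. ∎
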